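# A Trichotomy for Affine Higher-Order Horn Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study higher-order constrained Horn clauses over the rationals in which numerical arguments are affine, constraints are polynomial disequations, and clause bodies contain no conjunction. These *affine* problems express the validity of equational assertions in higher-order programs with affine arithmetic and nondeterministic branching. We classify them by the sorts of their parameters, using a rank that measures how deeply two-way flows of numbers are nested. For every set of sorts that contains the sort of numbers and is closed under taking parameters, solvability is primitive recursive if the set has rank 0, Ackermann-complete if it has rank 1, and undecidable otherwise. Both decidable cases admit sorts of arbitrarily high order. In those cases, every solvable problem has a computable model given by refinement types with ghost variables and polynomial refinements. Linear refinements do not suffice.

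## 1 Introduction

Cathcart Burn, Ong and Ramsay [2017] proposed higher-order constrained Horn clauses as a logical form for safety problems about functional programs. They showed that such clauses have a canonical monotone model, and they approximated this model by refinement types. The approximation is incomplete, and they raised the question of whether its limitations are intrinsic to the problem. Over full linear arithmetic no algorithm is complete, even at first order. To isolate the effect of higher-order functions, one needs a class of programs whose first-order analysis is exact.

The classical example is the class of *affine* programs, in which arithmetic is affine and conditionals are replaced by nondeterministic choice. Karr [1976] showed how to compute all the affine equations that such a program satisfies. Müller-Olm and Seidl [2004a] extended this to recursive procedures and to polynomial equations of bounded degree. In this paper we determine, sort by sort, how much of this survives when functions can be passed as arguments.

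Consider the following program, in which $*$ is a nondeterministic choice.

```
let rec go f g =
  if * then (let x = * in assert (g (f x) = f (g x)))
  else if * then go (fun x -> g (f x)) g
  else go g f
in let u = * in go (fun x -> 2x - u) (fun x -> 3x - 2u)
```

We represent a function by a relation $f\,x\,k$, read as "calling $f$ on $x$ with continuation $k$ can lead to a failure". Write $f;g$ for $\lambda x\,k.\,f\,x\,(\lambda y.\,g\,y\,k)$. The program is safe exactly when these clauses have a model:

$$
\begin{array}{l}
\forall f g x.\ (f;g)\,x\,\big(\lambda y.\,(g;f)\,x\,(\lambda z.\,y\neq z)\big)\Rightarrow \mathit{Go}\,f\,g\\
\forall f g.\ \mathit{Go}\,(f;g)\,g\ \vee\ \mathit{Go}\,g\,f\Rightarrow \mathit{Go}\,f\,g\\
\forall u.\ \mathit{Go}\,(\lambda x\,k.\,k\,(2x-u))\,(\lambda x\,k.\,k\,(3x-2u))\Rightarrow\mathsf{false}
\end{array}
$$

Continuations take care of sequencing, so no conjunction is needed, and the only constraint is the negated assertion. We call such clauses affine. Their closures may capture numbers, be called any number of times, and be nested without bound.

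*The boundary of decidability.* Call a sort *one-way* if all occurrences of the sort of numbers in it have the same variance. One-way sorts have rank 0, and any other sort has rank one more than the largest rank of its parameters. Theorem 1 concerns affine problems whose parameters come from a given set of sorts, assumed to contain the sort of numbers and to be closed under taking parameters. Solvability is primitive recursive at rank 0, Ackermann-complete at rank 1, and undecidable from rank 2.

The example has rank 1. So does, at most, any affine program whose functions return numbers and take numbers and first-order functions as arguments. Order alone does not determine the boundary: there are decidable classes of unbounded order and undecidable classes of order 4.

*Computing canonical solutions.* The algorithm is Kleene iteration, and the work lies in showing that it can be stopped. We prove that every sort of rank at most 1 has a *generic term*. This is a single term with finitely many numerical parameters whose instances are, up to observation, exactly the affine closures of that sort with constraints of a given degree (Theorem 2). Applying the iterates to generic terms gives ascending chains of polynomial ideals, and these stabilise.

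*Completeness of refinement types.* The parameters of generic terms can serve as ghost variables. In the example, the function $x\mapsto ax+b$ is described by the type

$$F(a,b)=x{:}\iota\to(y{:}\iota\to o\langle y\neq ax+b\rangle)\to o\langle\mathsf{false}\rangle,$$

and the following assignment is a model:

$$\mathit{Go}:\ \forall a\,b\,a'\,b'.\ F(a,b)\to F(a',b')\to o\langle ab'+b\neq a'b+b'\rangle .$$

Every solvable affine problem of rank at most 1 has a computable model of this kind (Theorem 3). The non-linear refinements cannot be avoided. Some solvable problem of rank 1, with only linear constraints, has no model given by linear refinement types, however many ghost variables they use.

Section 2 defines affine problems and states the classification. Section 3 relates observational approximation to monotone models, and Section 4 constructs generic terms. Section 5 proves the classification and Section 6 treats refinement types. Sections 7 and 8 discuss related and future work.

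## 2 Affine Horn clauses

We use the logic programs of Cathcart Burn et al. [2017], with the rationals as background structure.

*Sorts.* A sort is either $\iota$ or a *relational* sort $\rho=\sigma_1\to\cdots\to\sigma_n\to o$, where $n\ge0$ and the $\sigma_i$ are sorts, called the *parameters* of $\rho$. The sorts $\iota$ and $o$ have order 1. Any other sort has order one more than the largest order of its parameters. We write $\kappa_l$ for the sort $\iota^l\to o$ of continuations on $l$ numbers, so $\kappa_0=o$. We write $\nu$ for $\iota\to\kappa_1\to o$.

*Goal terms.* These are the well-sorted terms of the grammar

$$M::=z\mid p\neq0\mid M\vee M\mid M\wedge M\mid\exists x.\,M\mid\lambda x.\,M\mid\lambda z.\,M\mid M\,p\mid M\,M .$$

Here $z$ is a relational variable, $x$ is a variable of sort $\iota$, and $p$ is a polynomial over $\mathbb Q$ in variables of sort $\iota$. A *formula* is a goal term of sort $o$. At each relational sort, $\bot$ and $\top$ are the abstractions with bodies $0\neq0$ and $1\neq0$. We omit existential quantification over relations, since by monotonicity its witness can always be taken to be $\top$.

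*Monotone semantics.* Let $\mathcal M[\![\iota]\!]=\mathbb Q$, ordered by equality, and let $\mathcal M[\![o]\!]=\{0\le1\}$. Arrow sorts denote the monotone functions, ordered pointwise. We write $\subseteq$ for all these orders. Each relational sort denotes a complete lattice, and each goal term $M$ has its evident denotation $[\![M]\!](\alpha)$, which is monotone in the valuation $\alpha$.

*Problems.* A problem $\langle\Delta,P,G\rangle$ consists of a finite set $\Delta$ of sorted relational variables, a program $P$ assigning to each $X\in\Delta$ a goal term $P(X)$ of the same sort, and a formula $G$. All free variables of $P$ and $G$ belong to $\Delta$. A *model* of $P$ is a valuation $\alpha$ with $[\![P(X)]\!](\alpha)\subseteq\alpha(X)$ for all $X$. The problem is *solvable* if some model satisfies $[\![G]\!](\alpha)=0$.

A system of definite clauses gives a program by collecting the clauses for each head into a disjunction. The clauses have a model refuting $G$ in the standard semantics of higher-order logic if and only if the resulting problem is solvable [Cathcart Burn et al. 2017, Theorem 2]. We therefore work with programs throughout.

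*Affine problems.* A goal term is *affine* if it does not contain $\wedge$ and, in every application $M\,p$, the polynomial $p$ has degree at most 1. Its constraints may have any degree. A problem is affine if $G$ and all the $P(X)$ are affine.

*Rank.* The *producer* sorts $\pi$ and the *consumer* sorts $\gamma$ are defined by mutual induction, with $n\geq 0$:

$$\pi::=\iota\mid\gamma_1\to\cdots\to\gamma_n\to o\qquad\qquad\gamma::=\pi_1\to\cdots\to\pi_n\to o .$$

Numbers can only leave a term of producer sort, and can only enter a term of consumer sort. A sort is *one-way* if it is a producer or a consumer. The *rank* of a one-way sort is 0. The rank of any other sort is one more than the largest rank of its parameters. Hence a sort has rank at most 1 exactly when all its parameters are one-way.

**Example 1.** Each $\kappa_l$ is a consumer, and the sort $\kappa_1\to o$ of suspended numerical computations is a producer. The sorts $\nu$ and $(\kappa_1\to o)\to\kappa_1\to o$, which represent call-by-value and call-by-name functions on numbers, have rank 1. The sort $\nu\to o$ has rank 2. A sort $\varepsilon$ in which $\iota$ does not occur is both a producer and a consumer, and $\varepsilon\to\nu$ has rank 1. So ranks 0 and 1 both contain sorts of arbitrarily high order.

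A *class* is a set $\mathcal S$ of sorts that contains $\iota$ and the parameters of each of its members. Its rank is the supremum of their ranks. A problem is *over* $\mathcal S$ if all parameters of the variables in $\Delta$ lie in $\mathcal S$. The rank of a problem is the largest rank of these parameters, or 0 if there are none.

Following Schmitz [2016], a decision problem is *Ackermannian* if it can be decided in time $\mathrm{Ack}(h(n))$ for some primitive recursive $h$. Completeness is with respect to primitive recursive reductions.

**Theorem 1 (Trichotomy).** *Let $\mathcal S$ be a class of sorts. Solvability of affine problems over $\mathcal S$ is:*

1. *primitive recursive, if $\mathcal S$ has rank 0;*
2. *Ackermann-complete, if $\mathcal S$ has rank 1;*
3. *undecidable, otherwise.*

*The upper bounds hold with the sorts and the degree of the constraints as part of the input. The lower bounds use only linear constraints.*

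Sorts of order at most 2 are one-way, and $\nu$ and $\nu\to o$ have orders 3 and 4. This gives a special case.

**Corollary 1.** *Solvability of affine problems with parameters of order at most $n$ is primitive recursive for $n\le2$, Ackermann-complete for $n=3$, and undecidable for $n\ge4$.*

**Remark 1.** The lower bounds also hold for clauses without abstractions. In the $\eta$-long $\beta$-normal form of a problem over $\mathcal S$, every bound variable has a sort in $\mathcal S$. We can therefore name each relational argument by a new variable of $\Delta$, applied to the variables that it captures, and remain over $\mathcal S$.

## 3 Closures and models

Fix $d\ge1$ bounding the degree of the constraints in the problem at hand. From here to the end of Section 5.1, and again in Section 6.1, affine terms are understood to have constraints of degree at most $d$. These terms are closed under $\beta$-reduction, because substituting affine polynomials does not raise degrees.

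*Closures.* A *closure* of relational sort is a closed affine term. In particular, it contains no variable of $\Delta$ and no recursion. A closure of sort $\iota$ is a rational number. For closures $M,N$ of the same relational sort, write $M\preceq N$ if, for all full tuples of closures $\overline K$, the truth of $M\,\overline K$ implies that of $N\,\overline K$. Write $M\approx N$ if $M\preceq N\preceq M$.

This preorder compares terms on very few arguments, whereas a model must satisfy the program on all monotone arguments. The following construction passes from one to the other.

*Envelopes.* The *envelope* $\lceil M\rceil\in\mathcal M[\![\rho]\!]$ of a closure $M$ of sort $\rho$ is defined by induction on $\rho$:

$$
\begin{array}{ll}
\lceil M\rceil=[\![M]\!] & \text{if }\rho=o,\\
\lceil M\rceil(q)=\lceil M\,q\rceil & \text{if }\rho=\iota\to\rho_2,\\
\lceil M\rceil(r)=\bigcap\{\lceil M\,N\rceil\mid N\text{ a closure with }r\subseteq\lceil N\rceil\} & \text{if }\rho=\rho_1\to\rho_2.
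\end{array}
$$

The last expression is monotone in $r$, because a larger $r$ admits fewer closures $N$.

**Lemma 1.**

1. *If $M\preceq N$ then $\lceil M\rceil\subseteq\lceil N\rceil$.*
2. *Let $M$ be an affine term and let $\theta$ substitute closures for its free variables. Suppose that $\alpha(x)=\theta(x)$ for variables of sort $\iota$, and $\alpha(z)\subseteq\lceil\theta(z)\rceil$ for relational variables. Then $[\![M]\!](\alpha)\subseteq\lceil M\theta\rceil$.*

*Proof.* Part 1 is by induction on the sort, since $M\preceq N$ implies $M\,K\preceq N\,K$ for every closure $K$. In particular, closures with equal denotations have equal envelopes.

Part 2 is by induction on $M$. The cases of variables, constraints, disjunction and application to a polynomial are immediate. For $\exists x.\,M$ and $\lambda x.\,M$, extend both $\alpha$ and $\theta$ by $x\mapsto q$, for each rational $q$. For an application to a relational term, the induction hypothesis gives $[\![N]\!](\alpha)\subseteq\lceil N\theta\rceil$, and hence

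$$[\![M\,N]\!](\alpha)\subseteq\lceil M\theta\rceil\big([\![N]\!](\alpha)\big)\subseteq\lceil M\theta\ N\theta\rceil .$$

For $\lambda z.\,M$, suppose $r\subseteq\lceil N\rceil$. The induction hypothesis gives

$$[\![M]\!](\alpha[z\mapsto r])\subseteq\lceil M(\theta[z\mapsto N])\rceil=\lceil(\lambda z.\,M)\theta\ N\rceil .$$

Now take the meet over all such $N$. ∎

**Lemma 2 (Context lemma).** *If $M\preceq N$, then $H\,M\preceq H\,N$ for every closure $H$ of suitable sort.*

*Proof.* Lemma 1 gives $[\![M]\!]\subseteq\lceil M\rceil\subseteq\lceil N\rceil$. Given closures $\overline K$, apply Lemma 1(2) to the formula $H\,z\,\overline K$, with $\alpha(z)=[\![M]\!]$ and $\theta(z)=N$. ∎

*Approximants.* For an affine problem, define closures $X^0=\bot$ and $X^{n+1}=P(X)\theta_n$, where $\theta_n$ replaces each $Y\in\Delta$ by $Y^n$. Put $G^n=G\theta_n$. By monotonicity, the relations $[\![X^n]\!]$ increase with $n$ and lie below $\alpha(X)$ for every model $\alpha$. So the problem is unsolvable if some $G^n$ is true. Say that $n$ is *stable* if $X^{n+1}\preceq X^n$ for all $X\in\Delta$.

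**Lemma 3.** *Let $n$ be stable. Then $\alpha(X)=\lceil X^n\rceil$ defines a model of $P$, and this model refutes $G$ if $G^n$ is false. Hence the problem is solvable if and only if $G^n$ is false.*

*Proof.* Apply Lemma 1 with $\theta=\theta_n$. It gives $[\![P(X)]\!](\alpha)\subseteq\lceil X^{n+1}\rceil\subseteq\lceil X^n\rceil$ and $[\![G]\!](\alpha)\le[\![G^n]\!]$. ∎

## 4 Generic terms

A *generic term* for a relational sort $\sigma$ is a goal term $\mathsf{Gen}_\sigma(\overline c)$ of sort $\sigma$, whose free variables $\overline c$ have sort $\iota$, such that:

- for all rationals $\overline q$, the instance $\mathsf{Gen}_\sigma(\overline q)$ has the same denotation as some closure, with which we identify it;
- every closure $M$ of sort $\sigma$ satisfies $M\approx\mathsf{Gen}_\sigma(\overline q)$ for some $\overline q$.

The generic term itself need not be affine. We put $\mathsf{Gen}_\iota(c)=c$. We say that $\sigma$ has *height at most* $h$ if every chain of closures $M_0\preceq M_1\preceq\cdots$ of that sort has at most $h$ indices $i$ with $M_{i+1}\not\preceq M_i$.

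**Theorem 2.** *Every relational sort of rank at most 1 has a generic term and finite height. The term and a bound on the height can be computed primitive recursively from the sort and $d$.*

We first prove this for a small family of sorts by linear algebra, and then reduce all the others to them.

### 4.1 Basic sorts

A sort is *basic* if it has the form $\iota^l\to\kappa_{l_1}\to\cdots\to\kappa_{l_m}\to o$. Such a sort is a producer exactly when $l=0$, and a consumer exactly when all $l_j=0$.

Let $V_l$ be the vector space of polynomials of degree at most $d$ in $l$ variables. An affine map $A:\mathbb Q^l\to\mathbb Q^{l'}$ induces a linear map $A^*:V_{l'}\to V_l$, given by $A^*p=p\circ A$.

*Presentations.* A closure $M$ of basic sort has a long normal form $\lambda\overline x\,\overline k.\,B$. The body $B$ is built by $\vee$ and $\exists$ from constraints and from atoms $k_j\,\overline p$ with affine arguments. Instantiate the existential variables by rationals in all possible ways. Since there is no conjunction, we obtain a set $W\subseteq V_l$ and sets $\mathcal A_j$ of affine maps $\mathbb Q^l\to\mathbb Q^{l_j}$ such that, for all arguments,

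$$M\,\overline x\,\overline k\iff\bigvee_{p\in W}p(\overline x)\neq0\ \vee\ \bigvee_{j\le m}\ \bigvee_{A\in\mathcal A_j}k_j(A\overline x).\tag{1}$$

We call $(W,\mathcal A_1,\dots,\mathcal A_m)$ a *presentation* of $M$. Its *spans* are the linear spans of $W$ and of the sets $\{A^*\mid A\in\mathcal A_j\}$.

**Lemma 4.** *If each span of a presentation of $M$ is contained in the corresponding span of a presentation of $M'$, then $M\preceq M'$.*

*Proof.* Let $\overline q$ be rationals and let $K_j$ be closures of sort $\kappa_{l_j}$. This sort is basic, so $K_j$ is presented by a set $U_j\subseteq V_{l_j}$. By (1), $M\,\overline q\,\overline K$ is false exactly when

$$p(\overline q)=0\ \text{ for all }p\in W,\qquad(A^*u)(\overline q)=0\ \text{ for all }j,\ A\in\mathcal A_j,\ u\in U_j .$$

These conditions are linear in $p$ and in $A^*$. So if they hold for the presentation of $M'$, they hold for that of $M$. ∎

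Let $D$ bound the dimensions of $V_l$ and of the spaces of linear maps $V_{l_j}\to V_l$. By Lemma 4, we may replace each of $W,\mathcal A_1,\dots,\mathcal A_m$ by a suitable subset with at most $D$ elements, non-empty if the original is, and obtain an equivalent closure.

**Lemma 5.** *Theorem 2 holds for basic sorts.*

*Proof.* Take

$$\mathsf{Gen}(\overline c)=\lambda\overline x\,\overline k.\ \bigvee_{i\le D}p_i(\overline x)\neq0\ \vee\ \bigvee_{j\le m}\Big(e_j\neq0\wedge\bigvee_{i\le D}k_j(A_{ji}\overline x)\Big),$$

where $\overline c$ consists of the variables $e_j$ and of indeterminate coefficients for the polynomials $p_i\in V_l$ and the affine maps $A_{ji}$. In any instance the guards $e_j\ne0$ can be evaluated, which leaves a closure. Conversely, every presentation with at most $D$ elements in each component is obtained. Pad $W$ with zeros, pad a non-empty $\mathcal A_j$ with repetitions, and set $e_j=0$ exactly when $\mathcal A_j$ is empty.

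For the height, take a chain $M_0\preceq M_1\preceq\cdots$ and a presentation of each member. The componentwise union of the presentations of $M_0,\dots,M_i$ presents their pointwise disjunction, which is equivalent to $M_i$. The spans of these unions increase with $i$. By Lemma 4, one of them increases strictly whenever $M_{i+1}\not\preceq M_i$. This happens at most $(m+1)D$ times. ∎

### 4.2 Retractions

For relational sorts, write $\sigma\lhd(\tau_1,\dots,\tau_r)$ if there are closures $\mathsf{in}_i:\sigma\to\tau_i$ and $\mathsf{out}:\tau_1\to\cdots\to\tau_r\to\sigma$ such that

$$\mathsf{out}\,(\mathsf{in}_1M)\cdots(\mathsf{in}_rM)\approx M\quad\text{for every closure }M\text{ of sort }\sigma.$$

We use three general constructions.

- Permuting the parameters of a sort gives a retraction.
- Retractions compose. By Lemma 2, any $\tau_i$ may be replaced by a list into which it retracts.
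- If $\sigma\lhd(\tau_1,\dots,\tau_r)$, then $(\sigma\to\rho)\lhd(\tau_1\to\cdots\to\tau_r\to\rho)$. Send $H$ to $\lambda\overline y.\,H\,(\mathsf{out}\,\overline y)$, and send $H'$ back to $\lambda z.\,H'\,(\mathsf{in}_1z)\cdots(\mathsf{in}_rz)$. The required equivalence again follows from Lemma 2.

The next two lemmas simplify a parameter that is a basic consumer or a basic producer. Both have to inspect an argument by calling it. This needs care, since the argument may fail an assertion when called, even though the original function would never have called it. In both proofs, we therefore let the original function decide whether the inspection is reached.

**Lemma 6 (Removing an exit).** *Let $\gamma$ be a basic consumer. For every relational sort $\rho$,*

$$\big((o\to\gamma)\to\rho\big)\lhd(\gamma\to\rho,\ \gamma\to\rho).$$

*Proof.* For $b:o$ and $u:\gamma$, write $b\sqcup u$ for $\lambda\overline w.\,b\vee u\,\overline w$. Send $H$ to the pair

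$$H_0=\lambda u.\,H\,(\lambda b.\,u),\qquad H_1=\lambda u.\,H\,(\lambda b.\,b\sqcup u),$$

and define

$$\mathsf{out}\,H_0\,H_1=\lambda a\,\overline z.\ H_0\,(a\,R)\,\overline z,\qquad\text{where }R=H_1\,(a\,\bot)\,\overline z .$$

Let $a$ and $\overline z$ be closures. Up to the order of its parameters, the sort of $a$ is basic. So by (1), $a$ has the same denotation as either $\lambda b.\,a\,\bot$ or $\lambda b.\,b\sqcup a\,\bot$.

In the first case, $H_0\,(a\,R)\,\overline z$ equals $H\,(\lambda b.\,a\,\bot)\,\overline z$, which is $H\,a\,\overline z$.

In the second case, $R$ has the same truth value as $H\,a\,\overline z$. If it is true, then $a\,R=\top$, and the result $H\,\top\,\overline z$ is true by monotonicity. If it is false, the result is $H\,(\lambda b.\,a\,\bot)\,\overline z$. This is false by monotonicity, since $\lambda b.\,a\,\bot$ lies below $a$. ∎

**Lemma 7 (Sampling).** *Let $\pi=\kappa_{l_1}\to\cdots\to\kappa_{l_m}\to o$ be a basic producer. For every relational sort $\rho$, the sort $\pi\to\rho$ retracts into a list consisting of $o\to\rho$ and sorts of the form $\iota^n\to\rho$.*

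*Proof.* Let $D$ be the bound of Section 4.1 for $\pi$. For $J\subseteq\{1,\dots,m\}$, let $\overline y$ consist of one tuple $\overline y_{ji}$ of $l_j$ variables for each $j\in J$ and $i\le D$. Put

$$E_J(\overline y)=\lambda\overline k.\ \bigvee_{j\in J}\bigvee_{i\le D}k_j\,\overline y_{ji}.$$

Send $H$ to the closures $H_*=\lambda b.\,H\,(\lambda\overline k.\,b)$ and $H_J=\lambda\overline y.\,H\,(E_J(\overline y))$, one for each $J$.

For $t:\pi$ and a formula $B$, consider the formula

$$t\ \bot\cdots\bot\ (\lambda\overline y_{ji}.\,B)\ \bot\cdots\bot,$$

with the abstraction in position $j$. It draws $\overline y_{ji}$ from the $j$th exit of $t$ and continues with $B$. Let $\mathsf{Draw}_J(t,B)$ be the result of nesting this construction over all $j\in J$ and $i\le D$. Define

$$\mathsf{out}\,H_*\,(H_J)_J=\lambda t\,\overline z.\ H_*\,R\,\overline z,\qquad\text{where }R=t\,\bot\cdots\bot\ \vee\ \bigvee_J\mathsf{Draw}_J(t,\ H_J\,\overline y\,\overline z).$$

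Let $t$ and $\overline z$ be closures, and let $(W,\mathcal A_1,\dots,\mathcal A_m)$ present $t$. Here $W$ is a set of constants and $\mathcal A_j$ is a set of points of $\mathbb Q^{l_j}$.

If $W$ has a non-zero element, then $t=\top$ and $R$ is true. So $H_*\,R\,\overline z$ equals $H\,t\,\overline z$.

Otherwise $t\,\bot\cdots\bot$ is false. By (1), $R$ is then true exactly when $H\,(E_J(\overline y))\,\overline z$ is true for some $J$ and some choice of points $\overline y_{ji}\in\mathcal A_j$. Every such choice satisfies $E_J(\overline y)\preceq t$. For $J=\{j\mid\mathcal A_j\neq\emptyset\}$, Lemma 4 provides a choice with $E_J(\overline y)\approx t$. By Lemma 2, $R$ therefore has the same truth value as $H\,t\,\overline z$.

If this value is true, then $H_*\,R\,\overline z$ is $H\,\top\,\overline z$, which is true by monotonicity. If it is false, then $H_*\,R\,\overline z$ is $H\,\bot\,\overline z$, which is false by monotonicity. ∎

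**Lemma 8.** *Every relational sort $\sigma$ of rank at most 1 retracts into a list of basic sorts. If $\sigma$ is a producer, they can be chosen to be producers. If $\sigma$ is a consumer, they can be chosen to be consumers.*

*Proof.* The proof is by induction on $\sigma$. Its parameters are one-way, so we can designate each as a producer or a consumer. For the second claim designate all of them as consumers, and for the third designate all of them as producers.

Apply the induction hypothesis to each relational parameter, according to its designation. The general constructions then retract $\sigma$ into a sort in which each designated consumer has become a list of basic consumers, and each designated producer other than $\iota$ has become a list of basic producers.

Next treat these new parameters one at a time, in every sort of the current list.

- Lemma 7 replaces a basic producer by parameters of sort $\iota$ or $o$.
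- Repeated use of Lemma 6 replaces a basic consumer $\iota^l\to o^m\to o$ by $\kappa_l$.

At the end, every parameter is $\iota$ or some $\kappa_l$, so every sort in the list is basic after a permutation. If only consumers were designated, no parameter $\iota$ appears, and these sorts are producers. If only producers were designated, only $\iota$ and $o$ appear, and they are consumers. ∎

*Proof of Theorem 2.* Let $\sigma\lhd(\beta_1,\dots,\beta_r)$ as in Lemma 8. By Lemmas 2 and 5, the term

$$\mathsf{out}\ \mathsf{Gen}_{\beta_1}(\overline c_1)\cdots\mathsf{Gen}_{\beta_r}(\overline c_r)$$

is generic for $\sigma$.

By Lemma 2, each $\mathsf{in}_j$ maps chains to chains. Moreover, if $\mathsf{in}_jM'\preceq\mathsf{in}_jM$ for all $j$, then applying $\mathsf{out}$ gives $M'\preceq M$. So the height of $\sigma$ is at most the sum of the heights of the $\beta_j$.

The construction uses only structural recursion on the sort and bounded iteration, so it is primitive recursive. ∎

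## 5 Solvability

### 5.1 Upper bounds

**Lemma 9.** *Let $B$ be a formula, not necessarily affine, whose free variables $\overline c$ have sort $\iota$. One can compute, primitive recursively, a finite set $\mathsf{Poly}(B)\subseteq\mathbb Q[\overline c]$ whose common rational zeros are exactly the points at which $B$ is false.*

*Proof.* Normalisation of simply typed terms is primitive recursive, and the normal form of $B$ is built from constraints by $\vee$, $\wedge$ and $\exists$. For $p\ne0$ take $\{p\}$. For a disjunction take the union of the two sets, and for a conjunction take their pairwise products. For $\exists x.\,B'$ take the coefficients of the members of $\mathsf{Poly}(B')$, viewed as polynomials in $x$. The last step is correct because $\mathbb Q$ is infinite. ∎

In particular, the truth of a closed formula can be decided primitive recursively.

*Rank 0.* In a problem of rank 0, the sort of each $X\in\Delta$ itself has rank at most 1. Let $h$ be the sum, over $X\in\Delta$, of the height bounds from Theorem 2. Then some $n\le h$ is stable. If $G^h$ is true, the problem is unsolvable. If $G^h$ is false, so is $G^n$, and the problem is solvable by Lemma 3. This proves Theorem 1(1).

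*Rank 1.* Here we use generic terms for the parameters. For $X:\sigma_1\to\cdots\to\sigma_m\to o$, put

$$B_{X,n}=X^n\ \mathsf{Gen}_{\sigma_1}(\overline c_1)\cdots\mathsf{Gen}_{\sigma_m}(\overline c_m),$$

with disjoint tuples $\overline c_i$. Let $I_{X,n}$ be the ideal generated by $\mathsf{Poly}(B_{X,0})\cup\dots\cup\mathsf{Poly}(B_{X,n})$. The polynomial ring does not depend on $n$. Since the approximants increase, the rational zeros of $I_{X,n}$ are exactly the points at which $B_{X,n}$ is false.

The algorithm finds the least $n$ such that $I_{X,n+1}=I_{X,n}$ for all $X$, and then evaluates $G^n$.

**Lemma 10.** *For an affine program of rank at most 1, this $n$ exists, is stable, and can be found in Ackermannian time.*

*Proof.* It exists by Hilbert's basis theorem. To see that it is stable, suppose that $X^n\,\overline K$ is false for closures $\overline K$. Choose $\overline q$ such that each $K_i$ is equivalent to $\mathsf{Gen}_{\sigma_i}(\overline q_i)$. By Lemma 2, $B_{X,n}$ is false at $\overline q$. So $\overline q$ is a zero of $I_{X,n}=I_{X,n+1}$, and $B_{X,n+1}$ is false at $\overline q$. By Lemma 2 again, $X^{n+1}\,\overline K$ is false.

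Ideal membership is primitive recursive [Hermann 1926]. Round $i$ therefore takes time primitive recursive in $i$ and the size of the input, and it remains to bound $n$.

Call a sequence $v_0,v_1,\dots$ in $\mathbb N^s$ *bad* if there are no $j<i$ with $v_j\le v_i$ componentwise. We use the following bound [Figueira et al. 2011; Schmitz 2016]. For every primitive recursive $f$ there is a primitive recursive $h$ such that any bad sequence in $\mathbb N^s$, in which the entries of $v_i$ are at most $f(i+t)$, has length at most $\mathrm{Ack}(h(s+t))$.

For each $i<n$ choose a variable $X_i$ and a polynomial $g_i\in\mathsf{Poly}(B_{X_i,i+1})\setminus I_{X_i,i}$. Fix a monomial order that refines total degree. Let $r_i$ be the remainder of $g_i$ on division by those $r_j$ with $j<i$ and $X_j=X_i$. By induction these $r_j$ lie in $I_{X_i,i}$, so $r_i$ is a non-zero member of $I_{X_i,i+1}$. Its degree is at most that of $g_i$, and its leading monomial is divisible by none of theirs.

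Let $v_i$ be the exponent vector of this leading monomial, taken over all the variables in use, followed by the unit vector that identifies $X_i$ in $\Delta$. Then $v_0,\dots,v_{n-1}$ is bad. Its dimension is primitive recursive in the input size, and the entries of $v_i$ are bounded primitive recursively in $i$ and the input size. The cited bound applies. ∎

Lemmas 3 and 10 give the upper bound in Theorem 1(2).

*Inferring invariants.* The stable index depends only on $P$ and $d$, so equations can also be inferred. For $X:\kappa_l\to o$, call $p$ an *invariant* of $X$ if $\langle\Delta,P,X\,(\lambda\overline x.\,p\neq0)\rangle$ is solvable.

**Corollary 2.** *Given an affine program of rank at most 1, a variable $X:\kappa_l\to o$ of the program and a degree bound, the set of all invariants of $X$ within that bound is computable.*

*Proof.* Take $d$ at least as large as the bound and compute a stable $n$. By Lemma 3, $p$ is an invariant exactly when $X^n(\lambda\overline x.\,p\ne0)$ is false. Consider the long normal form $\lambda k.\,B$ of $X^n$. If $B$ has a constraint with a non-zero polynomial, there are no invariants. Otherwise the condition is that $p(\overline t)$ is the zero polynomial for each atom $k\,\overline t$ of $B$. This is a finite linear system in the coefficients of $p$. ∎

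### 5.2 Lower bounds

Our reductions use programs that describe transition systems. A *configuration* $X(\overline r)$ is a variable of $\Delta$ together with a full tuple of semantic arguments.

**Lemma 11.** *Consider a set of configurations with a successor relation, a subset of final configurations and an initial configuration $X_0(\overline r_0)$. Suppose that, for every valuation $\alpha$:*

- *$[\![G]\!](\alpha)=\alpha(X_0)(\overline r_0)$;*
- *for each configuration $X(\overline r)$ in the set, $[\![P(X)]\!](\alpha)(\overline r)=1$ exactly when it is final or $\alpha(X')(\overline r')=1$ for some successor $X'(\overline r')$.*

*Then the problem is unsolvable if and only if a final configuration is reachable.*

*Proof.* If there is a path to a final configuration, every model is true at each configuration on it, by induction from its end. Otherwise, define $\alpha(X)(\overline u)=0$ exactly when $\overline u\subseteq\overline r$ for some reachable $X(\overline r)$. This valuation is monotone and refutes $G$. For such $\overline u$ we have $[\![P(X)]\!](\alpha)(\overline u)\le[\![P(X)]\!](\alpha)(\overline r)=0$, so it is a model. ∎

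*Counter machines.* A machine has finitely many states, including an initial state $s_0$ and a target state, and has $m$ counters, initially zero. Each transition increments, decrements or clears one counter. A *run* is a path from $s_0$ that never decrements a counter whose value is zero. Its *loss* is the total amount removed by clearing.

The existence of a run to the target is Ackermann-hard, being control-state reachability for reset Petri nets [Schnoebelen 2010]. The existence of a run to the target with loss zero is undecidable, since clearing without loss is a zero test [Minsky 1967].

*Numbers as functions.* Affine terms cannot multiply two variables, but they can apply a function. Define

$$
\begin{array}{rcl}
\langle a,b\rangle&=&\lambda x\,k.\ k\,(ax+b)\\
f\oplus g&=&\lambda x\,k.\ f\,x\,(\lambda u.\,g\,x\,(\lambda v.\,k\,(u+v)))\\
\mathsf{Step}\,h&=&\lambda x\,k.\ h\,0\,(\lambda b.\,h\,(x+b)\,(\lambda v.\,k\,(v-2b-x))).
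\end{array}
$$

These terms have sort $\nu$. The last two are affine, and the first is affine when $a$ is a constant and $b$ is affine. Direct calculation gives

$$\langle a,b\rangle\oplus\langle a',b'\rangle=\langle a+a',\,b+b'\rangle,\qquad\mathsf{Step}\,\langle a,b\rangle=\langle a-1,\,(a-1)b\rangle .$$

Now define closures of sort $\nu\to o$ by $K_0=\lambda h.\,h\,0\,(\lambda b.\,b\neq0)$ and $K_{n+1}=\lambda h.\,K_n(\mathsf{Step}\,h)$. By induction on $n$,

$$K_n\,\langle a,b\rangle\iff b\,(a-1)(a-2)\cdots(a-n)\neq0.\tag{2}$$

**Lemma 12.** *Solvability of affine problems with linear constraints is Ackermann-hard with parameters of sorts $\iota$ and $\nu$. It is undecidable with parameters of sorts $\iota$, $\nu$ and $\nu\to o$.*

*Proof.* Given a machine, take a variable $X_s$ for each state $s$, with parameters

$$w:\iota,\qquad f_1,\dots,f_m,g:\nu,\qquad K:\nu\to o.$$

Write $X_{s'}[\dots]$ for the call that passes on all parameters with the indicated simultaneous changes. The body of $X_s$ has one disjunct for each transition from $s$ to a state $s'$:

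| Transition | Disjunct |
|---|---|
| increment $i$ | $X_{s'}[f_i:=f_i\oplus\langle1,0\rangle,\ K:=\lambda h.\,K(\mathsf{Step}\,h)]$ |
| decrement $i$ | $f_i\,w\,\big(\lambda w'.\,X_{s'}[w:=w',\ f_i:=f_i\oplus\langle-1,0\rangle]\big)$ |
| clear $i$ | $X_{s'}[f_i:=\langle0,0\rangle,\ g:=g\oplus f_i]$ |

The target state has the further disjunct $K\,(g\oplus\langle0,w\rangle)$. The goal calls $X_{s_0}$ with $w=1$, $f_i=g=\langle0,0\rangle$ and $K=K_0$.

Follow any path from $s_0$, allowing counters to become negative. The resulting configuration has $f_i=\langle a_i,0\rangle$, $g=\langle\ell,0\rangle$ and $K=K_n$. Here $a_i$ is the value of counter $i$, $\ell$ is the total cleared, and $n$ is the number of increments. Lemma 11 applies to these configurations, the final ones being those at the target that satisfy the further disjunct.

Each decrement multiplies $w$ by the previous value of its counter. So $w\neq0$ exactly when the path is a run, and in that case $0\le\ell\le n$. By (2), the further disjunct $K_n\langle\ell,w\rangle$ holds exactly when the path is a run with loss zero. This proves undecidability.

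For hardness, delete the parameters $g$ and $K$ and use $w\neq0$ as the further disjunct. The problem is then unsolvable exactly when some run reaches the target. ∎

*Embeddings.* It remains to move these reductions into an arbitrary class. Write $\sigma\hookrightarrow\tau$ if there are closed affine terms $\mathsf e:\sigma\to\tau$ and $\mathsf p:\tau\to\sigma$, with no constraint other than $0\neq0$, such that $[\![\mathsf p]\!]\circ[\![\mathsf e]\!]$ is the identity. Embeddings compose, and we have three ways to form them.

- Parameters may be permuted or added. For an added parameter, $\mathsf e$ ignores it and $\mathsf p$ supplies $0$ or $\bot$.
- If $\sigma\hookrightarrow\tau$, then $(\sigma\to\rho)\hookrightarrow(\tau\to\rho)$, by composing with $\mathsf p$ and with $\mathsf e$.
- We have $(\iota\to\rho)\hookrightarrow((\kappa_1\to o)\to\rho)$, by $\mathsf e\,f=\lambda t\,\overline z.\,t\,(\lambda x.\,f\,x\,\overline z)$ and $\mathsf p\,g=\lambda x.\,g\,(\lambda k.\,k\,x)$.

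**Lemma 13.** *If $\tau$ has rank 1, then $\nu\hookrightarrow\tau$. If $\sigma$ has rank 2, then $(\nu\to o)\hookrightarrow\sigma$.*

*Proof.* Call a producer *proper* if it is not a consumer, and a consumer proper if it is not a producer. We show by mutual induction that $(\iota\to\rho)\hookrightarrow(\pi\to\rho)$ for every proper producer $\pi$ and every $\rho$, and that $\kappa_1\hookrightarrow\gamma$ for every proper consumer $\gamma$.

The case $\pi=\iota$ is trivial. Any other proper producer $\pi$ has a proper consumer $\gamma$ as a parameter. Hence $(\kappa_1\to o)\hookrightarrow(\gamma\to o)\hookrightarrow\pi$, and so

$$(\iota\to\rho)\hookrightarrow((\kappa_1\to o)\to\rho)\hookrightarrow(\pi\to\rho).$$

A proper consumer $\gamma$ has a proper producer $\pi$ as a parameter, so $\kappa_1\hookrightarrow(\pi\to o)\hookrightarrow\gamma$.

A sort $\tau$ of rank 1 has one-way parameters but is not itself one-way. Its parameters therefore include a proper producer $\pi$ and a proper consumer $\gamma$, which gives

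$$\nu\hookrightarrow(\pi\to\kappa_1\to o)\hookrightarrow(\pi\to\gamma\to o)\hookrightarrow\tau .$$

A sort $\sigma$ of rank 2 has a parameter $\tau$ of rank 1, so $(\nu\to o)\hookrightarrow(\tau\to o)\hookrightarrow\sigma$. ∎

*Proof of the lower bounds in Theorem 1.* A sort of rank $r\ge1$ has a parameter of rank $r-1$. So a class of rank at least 1 contains a sort $\tau$ of rank 1, and a class of rank at least 2 also contains a sort $\sigma$ of rank 2.

Take a problem from the corresponding part of Lemma 12. Replace each $X$ by a variable $X'$ in which parameters of sort $\nu$ have become $\tau$, and those of sort $\nu\to o$ have become $\sigma$. By Lemma 13, the sort of $X$ embeds in that of $X'$, by terms $\mathsf e_X$ and $\mathsf p_X$ say. Let $\theta$ replace each $X$ by $\mathsf p_X\,X'$, and put $P'(X')=\mathsf e_X\,(P(X)\theta)$ and $G'=G\theta$.

The new problem is affine, has linear constraints, and is over $\mathcal S$. Since $\mathsf e_X$ and $\mathsf p_X$ are monotone and $\mathsf p_X\circ\mathsf e_X$ is the identity, applying $\mathsf e$ sends models of $P$ to models of $P'$, and applying $\mathsf p$ sends models of $P'$ to models of $P$. Both preserve the value of the goal. Hence one problem is solvable if and only if the other is. ∎

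*Conjunction and multiplication.* Neither restriction in the definition of affine terms can be dropped.

**Proposition 1.** *If either conjunction or quadratic arguments are allowed, solvability is undecidable already for problems of rank 0 with parameters of order at most 2.*

*Proof.* In the construction of Lemma 12, keep the counters $a_i$ and the loss $\ell$ in parameters of sort $\iota$.

With quadratic arguments, a decrement sets $w:=a_iw$. The parameter $K:\kappa_2$ starts as $\lambda a\,b.\,b\ne0$, and an increment replaces it by $\lambda a\,b.\,K\,(a-1)\,((a-1)b)$. The final test is $K\,\ell\,w$.

With conjunction, omit $w$ and guard each decrement by $a_i\neq0$. The parameter $K:\kappa_1$ starts as $\top$, and an increment replaces it by $\lambda a.\,(a-1\neq0)\wedge K\,(a-1)$. The final test is $K\,\ell$.

In both cases, Lemma 11 shows that the problem is unsolvable exactly when a run with loss zero reaches the target. ∎

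## 6 Refinement types

### 6.1 Symbolic models

We extend the types of Cathcart Burn et al. [2017] by quantification over *ghost variables* $c$ of sort $\iota$:

$$T::=o\langle\varphi\rangle\mid x{:}\iota\to T\mid T\to T\mid\forall c.\,T .$$

The *refinement* $\varphi$ is a first-order formula about numbers. The sort of a type is obtained by erasing refinements and ghost quantifiers.

*Relational semantics.* Each type denotes a monotone relation. The first three clauses below are those of Cathcart Burn et al.

$$
\begin{array}{rcl}
(\!|o\langle\varphi\rangle|\!)(\alpha)&=&[\![\varphi]\!](\alpha)\\
(\!|x{:}\iota\to T|\!)(\alpha)(q)&=&(\!|T|\!)(\alpha[x\mapsto q])\\
(\!|T_1\to T_2|\!)(\alpha)(r)&=&(\!|T_2|\!)(\alpha)\ \text{ if }r\subseteq(\!|T_1|\!)(\alpha),\ \text{ and }\top\text{ otherwise}\\
(\!|\forall c.\,T|\!)(\alpha)&=&\bigcap_{q\in\mathbb Q}(\!|T|\!)(\alpha[c\mapsto q]).
\end{array}
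$$

An assignment $\Gamma$ of closed types to the variables of $\Delta$ is a *symbolic solution* if $X\mapsto(\!|\Gamma(X)|\!)$ is a model of $P$ that refutes $G$. This is a semantic notion, and we make no claim about derivability in a particular system of typing rules.

**Theorem 3 (Completeness).** *An affine problem of rank at most 1 is solvable if and only if it has a symbolic solution whose refinements are disjunctions of polynomial disequations. Such a solution can be computed whenever it exists.*

*Proof.* A symbolic solution witnesses solvability by definition. For the converse, we show that envelopes are denoted by types.

Let $M$ be a goal term whose free variables have sort $\iota$, and whose sort $\rho$ has parameters of rank at most 1. Define $\mathsf{Ty}(M)$ by induction on $\rho$, with $x$ and $\overline c$ fresh:

$$
\mathsf{Ty}(M)=\begin{cases}
o\big\langle\bigvee_{p\in\mathsf{Poly}(M)}p\neq0\big\rangle&\text{if }\rho=o,\\
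x{:}\iota\to\mathsf{Ty}(M\,x)&\text{if }\rho=\iota\to\rho_2,\\
\forall\overline c.\ \mathsf{Ty}(\mathsf{Gen}_{\rho_1}(\overline c))\to\mathsf{Ty}(M\ \mathsf{Gen}_{\rho_1}(\overline c))&\text{if }\rho=\rho_1\to\rho_2.
\end{cases}
$$

The last case is well defined, because $\rho_1$ has a generic term and its own parameters have rank 0.

We claim that $(\!|\mathsf{Ty}(M)|\!)(\alpha)=\lceil M\alpha\rceil$ whenever the rational instance $M\alpha$ has the denotation of a closure. The proof is by induction on $\rho$. The first case is Lemma 9, and the second is immediate. In the third, the induction hypothesis gives

$$(\!|\mathsf{Ty}(M)|\!)(\alpha)(r)=\bigcap\big\{\lceil M\alpha\ \mathsf{Gen}_{\rho_1}(\overline q)\rceil\ \big|\ \overline q\text{ rational},\ r\subseteq\lceil\mathsf{Gen}_{\rho_1}(\overline q)\rceil\big\}.$$

Up to $\approx$, the instances $\mathsf{Gen}_{\rho_1}(\overline q)$ are exactly the closures $N$ of sort $\rho_1$. By Lemmas 1 and 2, both $\lceil N\rceil$ and $\lceil M\alpha\ N\rceil$ depend only on the equivalence class of $N$. So this meet is $\lceil M\alpha\rceil(r)$.

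Finally, compute a stable $n$ by Lemma 10 and put $\Gamma(X)=\mathsf{Ty}(X^n)$. If the problem is solvable, Lemma 3 shows that $\Gamma$ is a symbolic solution. ∎

### 6.2 Limits of linear refinements

**Proposition 2.** *There is a solvable affine problem of rank 1, with linear constraints, that has no symbolic solution whose refinements are first-order formulas of linear rational arithmetic.*

*Proof.* Take the goal $X\,\langle1,0\rangle\,\langle1,0\rangle$ and the program

$$X=\lambda f\,g.\ \big(\exists x.\,f\,x\,(\lambda y.\,g\,x\,(\lambda v.\,y-v\neq0))\big)\ \vee\ X\,(f\oplus f)\,(g\oplus g).$$

Put $f_n=\langle2^n,0\rangle$. The reachable configurations are $X(f_n,f_n)$, and none satisfies the first disjunct. So the problem is solvable by Lemma 11.

Suppose it has a symbolic solution with linear refinements. The type of $X$ has the form

$$\forall\overline a.\ T_1\to\forall\overline b.\ T_2\to\forall\overline c.\ o\langle\varphi\rangle .$$

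Let $R$ be its denotation. Since $R$ is a model that refutes the goal, $R(f_n)(f_n)=0$ for all $n$. Fix $n$ and choose values of the ghost variables that witness this. At those values $T_1$ and $T_2$ denote relations $r_1,r_2\supseteq f_n$, and $R(r_1)(r_2)=0$. Define

$$L=\{(x,v)\in\mathbb Q^2\mid r_1(x)(\lambda y.\,y\neq v)=0\}.$$

The first disjunct of the program is false at $(r_1,r_2)$, and hence at $(r_1,f_n)$. So $L$ contains the line $v=2^nx$. Since $f_n\subseteq r_1$, it contains nothing else.

On the other hand, unfolding the semantics of $T_1$ defines $L$ by a formula $\psi(\overline a,x,v)$ of linear arithmetic that does not depend on $n$. Indeed, the ghost quantifiers and the single inclusion at sort $\kappa_1$ all become first-order quantifiers. By quantifier elimination, $\psi$ is a Boolean combination of finitely many sign conditions on affine expressions.

Consider those expressions in which $x$ or $v$ has a non-zero coefficient. At each point of $L$ one of them vanishes, for otherwise $L$ would contain a neighbourhood of that point. So $L$ is the zero set of one of them. The slope of that zero set does not depend on $\overline a$. Only finitely many slopes can therefore occur, whereas $2^n$ occurs for every $n$. ∎

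## 7 Related work

*Invariants of affine programs.* Summarising a procedure by a span of linear maps, as in Section 4.1, is the idea of Müller-Olm and Seidl [2004a], who build on Karr [1976]. At first order, Hrushovski et al. [2018] compute all polynomial invariants of affine programs without procedures, with no bound on the degree. The new ingredients here are the retractions of Section 4.2, which extend linear summaries to every sort of rank at most 1, and the use of the resulting generic terms as arguments of recursive definitions.

*Higher-order grammars.* The closest decidability result we know is due to Ciobanu and Zetzsche [2024], who compute the affine relations satisfied by the Parikh image of an indexed language. Reading the ground type of an order-2 word grammar as $\kappa_l$, and its letters as affine maps, gives an affine program of rank at most 1. Such a program threads a single state vector, whereas our closures may also capture and combine numbers. Ait El Manssour et al. [2025] show that the Zariski closure of the matrices generated by an indexed language is not computable, which is why Corollary 2 has a degree bound. The distinction in Lemma 6 between functions that use and ignore a ground argument also underlies the order reduction of Asada and Kobayashi [2016].

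*Polynomial ideals and counter machines.* Termination by Hilbert's basis theorem is used by Müller-Olm and Seidl [2004b] for polynomial programs and by Seidl et al. [2018] for transducers. Benedikt et al. [2017] establish Ackermannian bounds for zeroness of polynomial automata. Our complexity analysis follows theirs, as does the device of multiplying a weight by a counter to discard illegal decrements. Testing a bounded counter by a product as in (2) follows the undecidability proof of Boiret et al. [2018] for register automata with polynomial substitution. Xiao and Sun [2026] store polynomials in the arguments of recursion schemes to prove their equivalence undecidable. Section 5.2 adds that affine operations suffice, and that the reduction fits into every class of rank at least 2.

*Higher-order Horn clauses.* Known decidable fragments include the simple linear arithmetic of Ong and Wagner [2019], which reduces to finite structures; initial limit Datalog [Cathcart Burn et al. 2021], which requires predicates to be monotone in their numerical argument; and the MSL clauses of Jochems et al. [2023], which concern trees. Our encoding of programs by continuations is in the style of Kobayashi et al. [2018]. Envelopes are a form of logical relation, and Lemma 2 is an instance of the context lemma of Milner [1977]. Definable retractions are a standard tool for proving definability results [Longley 2003].

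*Refinement types.* Unno et al. [2013] obtain relative completeness by adding ghost parameters that hold arithmetical codes of functions. Their result covers general programs but needs an undecidable assertion logic. Quantified refinement types are also used by Katsura et al. [2023]. In Theorem 3 the ghost variables are coefficients of generic terms, and for the problems it covers the types are found by a terminating algorithm.

## 8 Conclusion and future work

For affine Horn clauses, decidability depends on how deeply two-way flows of numbers are nested in the sorts. Up to rank 1, closures form finite-dimensional families, Kleene iteration stabilises on them, and refinement types with ghost variables describe a solution whenever there is one. From rank 2 the problem is undecidable, so no terminating method can be complete.

We have not determined the exact complexity of individual classes of rank 0, or of rank 1 when the number of parameters is bounded. It would also be useful to find syntax-directed typing rules that derive the solutions of Theorem 3, so that they could be combined with the inference of inequalities in existing solvers.
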